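\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\op}{\mathrm{op}}

\title{Polynomial-time posterior sampling by source-space MCMC\\ via flow-matching transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

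\begin{document}
\maketitle

\begin{abstract}
Source-space samplers write an implicit prior as the image of a Gaussian under a flow-based generator and run MCMC on the Gaussian input. The generator is expected to absorb the stiffness of the prior without creating new obstacles, but existing convergence bounds are exponential in the range of the log-likelihood. We prove that the flow-matching map, which is the target of MeanFlow training, meets this expectation. For every log-concave prior, source parallel tempering with preconditioned Crank--Nicolson updates mixes from a cold start within a polynomial factor of the relaxation time of the ideal, continuous-time tempering diffusion in data space. The factor is independent of the dimension and of the smoothness and conditioning of the prior, and the posterior may be multimodal. For log-concave likelihoods the whole cost is polynomial. The comparison extends to all priors with a Lipschitz flow-matching map, and it fails exponentially for some other exact Lipschitz generators. The main tool shows that transporting a posterior along the prior's flow is nearly the same as adding noise to it. For linear inverse problems with log-concave priors, we also show that a learned map needs only inverse-polynomial $L^2$ error, even when the evidence is exponentially small.
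\end{abstract}

\section{Introduction}

A generative model trained on samples can serve as a prior for many later inference tasks. Let $\pi_0$ be such a prior on $\R^d$, and let $\ell_y=e^{-\Phi}$ be a likelihood or an exponentiated reward, scaled so that $\Phi\ge0$. The task is to sample
\[
\pi^y(\dd x)=Z_y^{-1}e^{-\Phi(x)}\pi_0(\dd x),\qquad Z_y=\int e^{-\Phi}\,\dd\pi_0 .
\]
Gradient methods in data space need the score of $\pi_0$. Their step size shrinks with the dimension and the stiffness of the prior, and the score need not exist when the prior has hard constraints.

Source-space methods avoid the score. Given a map $S$ that pushes $\gamma=\N(0,I)$ to $\pi_0$, they sample
\[
\nu^y(\dd z)=Z_y^{-1}e^{-\Phi(S(z))}\gamma(\dd z)
\]
and return $S(z)$. The map may come from a GAN \cite{Patel} or from flow matching \cite{Lipman,SGFM}. Source parallel tempering (SPT) \cite{SPT} runs preconditioned Crank--Nicolson (pCN) updates \cite{Cotter} on several tempered replicas. Luu, Hartmann and Wang \cite{Luu} make each update cheap by approximating the flow-matching map with a few-step improved MeanFlow (iMF) map $S_\theta$ \cite{iMF}, and they bound the posterior error by the training risk.

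These works leave open whether $\nu^y$ is easy to sample. Luu et al.\ expect the map to improve the geometry, while noting that $\Phi\circ S$ may itself be stiff or multimodal. Indeed, $\nu^y$ need not be log-concave even when the prior and the likelihood both are. The mixing bound in \cite[Theorem A.2]{Luu}, which extends that of \cite{SPT}, is at least the ratio of the largest to the smallest source weight. It is therefore no better than rejection sampling, and it excludes Gaussian likelihoods with unbounded misfit. The stability bound \cite[Theorem 3.9]{Luu} needs a map error below the evidence $Z_y$, which is usually exponentially small.

We replace both exponential requirements by polynomial ones.

\paragraph{Contributions}
\begin{enumerate}
\item For every prior, the flow-matching map transfers Poincar\'e inequalities from the data-space posterior to the source posterior, mode by mode, up to a small error in total variation. The loss is governed by the regularity of the likelihood and not by that of the prior (Theorem~\ref{thm:compare}, Corollary~\ref{cor:geometry}).
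\item Our main result is that SPT+pCN matches the ideal data-space tempering diffusion up to a dimension-free polynomial factor (Theorem~\ref{thm:main}). In particular, source-space pCN is a polynomial-time sampler for log-concave priors and likelihoods (Corollary~\ref{cor:convex}).
\item With a learned map, inverse-polynomial $L^2$ error suffices in linear inverse problems, on average over the data (Theorem~\ref{thm:learned}).
\item An exact Lipschitz generator of another kind can make the same problem exponentially hard (Proposition~\ref{prop:gan}). It therefore matters that the iMF risk controls the map itself and not only the generated distribution.
\end{enumerate}

\subsection*{Other related work}

\paragraph{Dimension-robust MCMC.}
Dimension-free spectral gaps for pCN are proved in \cite{HSV,KimRao}. For Gaussian priors and smooth convex $\Phi$, Andrieu et al.\ \cite{ALPW} obtain an explicit polynomial bound, which is much smaller than ours in that case. Samplers for non-Gaussian priors are studied in \cite{Vollmer,HJ,CDPS}. To our knowledge, these works give no bound that is polynomial in the strength of the data. Proximal samplers can use a dimension-free number of evaluations of a convex Lipschitz potential \cite{GLL}, but they need draws from Gaussian reweightings of the prior. Here the prior is accessed only through one fixed map.

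\paragraph{Heat-flow transport.}
The flow-matching map is the heat-flow map of Kim and Milman \cite{KM}. Its Lipschitz properties are studied in \cite{MS,BP,Steph}. If $-\nabla^2\log\pi_0\preceq\lambda I$, its inverse is $\sqrt\lambda$-Lipschitz \cite{MS}. This transfers Poincar\'e inequalities at the price of the stiffness $\lambda$, which is the dependence we remove. Klartag and Putterman \cite{KP} study conditional expectations along the heat flow of a log-concave measure, and their estimates suggested Theorem~\ref{thm:compare}. Its proof compares covariances through a transport distance, as in \cite{BP}, and controls densities through exponential moments of a divergence, following \cite{Ramer,Cruzeiro}.

\paragraph{Score-based inverse solvers.}
Posterior sampling with a general learned prior is cryptographically hard \cite{Gupta}, so some structure is necessary. Xun, Gupta and Price \cite{XGP} treat strongly log-concave priors with Lipschitz score. They assume $L^4$-accurate scores, and their cost is polynomial in the dimension and the condition number. Theorem~\ref{thm:learned} borrows their annealing through noisier observations. It uses an $L^2$-accurate map instead of scores, covers all log-concave priors, and has neither dependence.

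\section{Background}

Throughout, $\pi_0$ has a finite second moment, and $X\sim\pi_0$ and $Z\sim\gamma$ are independent. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\subsection{The flow-matching map}

Flow matching follows the laws of $(1-t)X+tZ=t(Z+\tau X)$, where $\tau=(1-t)/t$. Its exact trajectory from $z$ is $t\zeta_\tau(z)$, with
\begin{equation}\label{eq:ode}
\partial_\tau\zeta_\tau=b(\tau,\zeta_\tau),\qquad \zeta_0=z,\qquad b(\tau,\zeta)=\E[X\mid Z+\tau X=\zeta].
\end{equation}
The flow stopped at noise level $\sigma>0$ is $S^\sigma=\sigma\zeta_{1/\sigma}$. Let $\rho_\sigma$ be the density of $X+\sigma Z$. The next lemma adapts estimates from \cite{KM,MS}; see Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
The map $S^\sigma$ is a $C^1$ diffeomorphism that pushes $\gamma$ to $\rho_\sigma$, and its inverse is $\sigma^{-1}$-Lipschitz. Moreover,
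\begin{equation}\label{eq:ve}
\partial_\sigma S^\sigma=-\sigma\nabla\log\rho_\sigma(S^\sigma)=\E[Z\mid X+\sigma Z=S^\sigma].
\end{equation}
The limit $S=\lim_{\sigma\downarrow0}S^\sigma$ exists $\gamma$-a.e.\ and pushes $\gamma$ to $\pi_0$. If $\pi_0$ is log-concave and $\E|X-\bar x|^2\le R^2$ for some $\bar x$, then
\begin{equation}\label{eq:jac}
\big\|\,\|DS^\sigma(Z)\|_\op\big\|_p\le C(\sigma+pR),\qquad p\ge1 .
\end{equation}
\end{lemma}

From now on $S$ denotes this map. Log-concave priors may be supported on a proper affine subspace.

\subsection{Source parallel tempering}

The pCN proposal $\mathsf Q$ with angle $h\in(0,\pi/2]$ is $z'=z\cos h+\xi\sin h$, where $\xi\sim\gamma$. Let $Z'$ be the proposal from $Z$. For a target $\nu=a\gamma$, the Metropolis kernel $\mathsf P$ has Dirichlet form
\begin{equation}\label{eq:dirichlet}
\D_\nu(g)=\langle g,(I-\mathsf P)g\rangle_\nu=\tfrac12\E\big[\min\{a(Z),a(Z')\}\,(g(Z)-g(Z'))^2\big].
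\end{equation}
It is a positive operator on $L^2(\nu)$. This follows from the positivity of $\mathsf Q$ by writing the minimum as an integral of products of indicators, as in the proof of \cite[Theorem A.2]{Luu}.

Fix $0\le\beta_0<\dots<\beta_J=1$ and put $N=J+1$. Replica $j$ targets the measure proportional to $e^{-\beta_j\Phi\circ S}\gamma$. A sweep applies pCN independently to all replicas and then visits each adjacent pair once, in a prescribed order. We use lazy swaps: at each pair, the Metropolis swap is attempted with probability $1/2$. The case $J=0$ is plain pCN.

\subsection{Functional inequalities}\label{sec:facts}

The Poincar\'e constant $\CP(\mu)$ is the least $P$ such that $\Var_\mu F\le P\int|\nabla F|^2\dd\mu$ for all smooth $F$. We use three groups of standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item The constant of a product is the maximum over its factors. Convolution with $\N(0,\sigma^2I)$ adds at most $\sigma^2$. A $\lambda$-Lipschitz map multiplies the constant by at most $\lambda^2$, and reweighting by a function with values in $[e^{-1},e]$ multiplies it by at most $e^2$ \cite{BGL}.
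\item If $Y\sim\mu$ is log-concave and $\E|Y-\bar x|^2\le R^2$, then $\CP(\mu)\le CR^2$ \cite{KLS,Bobkov} and $\|Y-\bar x\|_p\le CpR$ for $p\ge1$ \cite{Borell}.
\item If $\mu$ is $\sigma^{-2}$-strongly log-concave, its covariance is at most $\sigma^2I$. If also $\mu'\propto e^{-f}\mu$ with $f$ $L$-Lipschitz, the Talagrand and logarithmic Sobolev inequalities give $W_2(\mu,\mu')\le\sigma^2L$ \cite{BGL}.
\end{enumerate}

\section{Source-space sampling in polynomial time}

\subsection{Geometry of the source posterior}

Call $f:\R^d\to\R$ \emph{$L$-regular}, for $L>0$, if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\pi_0$ is log-concave and $f$ is $L$-Lipschitz;
\item $|f(x)-f(x')|\le|A(x-x')|$ for all $x,x'$ and some matrix $A$ with Frobenius norm $\|A\|_F\le L$.
\end{enumerate}
Case (b) puts no condition on the prior. An $L$-Lipschitz function of $k$ orthonormal linear features is $L\sqrt k$-regular, whatever $d$ is.

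For $f\ge0$, let $Z_f=\E e^{-f(X)}$, $\pi^f=Z_f^{-1}e^{-f}\pi_0$ and $\nu^f=Z_f^{-1}e^{-f\circ S}\gamma$. We compare $\nu^f$ with the measure obtained by adding noise to $\pi^f$ and pulling the result back along the stopped flow:
\begin{equation}\label{eq:surrogate}
\nu^f_\sigma:=(S^\sigma)^{-1}_{\#}\big(\pi^f*\N(0,\sigma^2I)\big)=Z_f^{-1}e^{-f_\sigma\circ S^\sigma}\gamma ,
\end{equation}
where $f_\sigma(w)=-\log\E[e^{-f(X)}\mid X+\sigma Z=w]$. This measure inherits the good properties of $\pi^f$, because $(S^\sigma)^{-1}$ is Lipschitz.

\begin{theorem}[Transport versus noising]\label{thm:compare}
Let $f\ge0$ be $L$-regular, $0<\sigma\le1/(3L)$ and $0<\delta\le1$. Put $\kappa_f=1$ if $\pi_0$ is log-concave, and $\kappa_f=1/Z_f$ otherwise. Then
\[
(\nu^f+\nu^f_\sigma)\Big\{\Big|\log\frac{\dd\nu^f}{\dd\nu^f_\sigma}\Big|>\delta\Big\}\le20\,\kappa_f\exp\Big(-\frac{\delta}{6L\sigma}\Big).
\]
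\end{theorem}

Noising moves a point by about $\sigma\sqrt d$, yet the error is of order $L\sigma$ in every dimension. For log-concave priors the bound does not involve the evidence either.

\begin{corollary}[No new modes]\label{cor:geometry}
Let $\Phi\ge0$ be $L$-regular, and suppose that $\pi^y$ is a mixture of $k\ge1$ measures with Poincar\'e constants at most $P$. For each $\eta\in(0,1)$, the source posterior $\nu^y$ is within total variation $\eta$ of a mixture of $k$ measures with Poincar\'e constants at most
\[
e^2\big(1+36L^2P\log^2(20\kappa_\Phi/\eta)\big).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:compare}.

\subsection{Mixing of source parallel tempering}

To include Gaussian noise, we ask for regularity of $\sqrt{1+\Phi}$. This is weaker than regularity of $\Phi$.

\begin{assumption}[Prior and weight]\label{assm:model}
The potential $\Phi$ is nonnegative and $\sqrt{1+\Phi}$ is $L$-regular. For some $\bar x$ and $R$, we have $\E|X-\bar x|^2\le R^2$. Either $\pi_0$ is log-concave or $S$ is $R$-Lipschitz. The number $\Gamma$ satisfies
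\[
\Gamma\ge2+LR+\sqrt{\Phi(\bar x)} .
\]
\end{assumption}

Thus $\Gamma$ measures the signal-to-noise ratio and the misfit at one reference point.

Our benchmark lives in data space. For $\bm x=(x_0,\dots,x_J)$, put $\ell(\bm x)=\prod_je^{-\beta_j\Phi(x_j)}$ and $\Pi=\Z^{-1}\ell\,\pi_0^{\otimes N}$, where $\Z$ is the normalizing constant. Let $\bm x^j$ be $\bm x$ with entries $j-1$ and $j$ exchanged. The Dirichlet form of that swap is
\[
\mathcal W_j(F)=\frac1{2\Z}\int\min\{\ell(\bm x),\ell(\bm x^j)\}\,(F(\bm x)-F(\bm x^j))^2\,\pi_0^{\otimes N}(\dd\bm x).
\]

\begin{assumption}[Data-space relaxation time]\label{assm:T}
For all smooth bounded $F$ with bounded gradient,
\[
\Var_\Pi F\le T\Big(L^{-2}\int|\nabla F|^2\dd\Pi+\sum_{j=1}^J\mathcal W_j(F)\Big).
\]
\end{assumption}

\begin{remark}\label{rmk:T}
The least such $T$ is the relaxation time of the replica-exchange Langevin diffusion, with length measured in units of $1/L$. This process uses the exact prior and is never discretized. If all tempered posteriors have Poincar\'e constant at most $P$, then $T=L^2P$ is admissible by (F1). For multimodal targets, swaps can make the relaxation time much smaller \cite{DongTong}.
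\end{remark}

\begin{theorem}[Polynomial mixing from a cold start]\label{thm:main}
Let Assumptions~\ref{assm:model} and~\ref{assm:T} hold, and let $\varepsilon\in(0,1)$. For suitable universal constants, set
\[
U=CN\Gamma^2\log^2\frac{N(4+T)}{\varepsilon},\qquad h=\frac{c}{N\Gamma U^2}.
\]
Run SPT+pCN with the map $S$ and angle $h$, starting from independent standard Gaussians. Let $\nu_n$ be the law of the coldest replica after $n$ sweeps. If
\[
n\ge C(1+T)N^6\Gamma^2U^8,
\]
then $\TV(S_\#\nu_n,\pi^y)\le\TV(\nu_n,\nu^y)\le\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:convex}
Let Assumption~\ref{assm:model} hold with $\pi_0$ log-concave and $\Phi$ convex. Then Assumption~\ref{assm:T} holds with $T=C\Gamma^6$ for every ladder. In particular, plain source-space pCN samples $\pi^y$ to total variation $\varepsilon$ with at most $C(\Gamma\log(2/\varepsilon))^C$ evaluations of $\Phi\circ S$.
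\end{corollary}

The proofs are in Appendices~\ref{app:wpi} and~\ref{app:main}. We have not optimized the exponents. The sampler uses no gradients, and a log-concave prior enters the overhead only through $R$ and $\bar x$.

\subsection{Learned few-step maps}

Let $S_\theta$ be any measurable map, with error $\mathcal E=\E|S_\theta(Z)-S(Z)|^2$. Such an error bound says nothing about a fixed region of very small prior mass. We therefore average over data from the model, as in \cite{Jalal,XGP}:
\begin{equation}\label{eq:model}
y=AX+\xi,\qquad \xi\sim\N(0,I_m),\qquad A\ne0 .
\end{equation}
The noise level is absorbed into $A$.

\paragraph{Annealed source pCN.}
Draw independent $\omega_1,\dots,\omega_M\sim\N(0,I_m)$ with average $\bar\omega$, and put $y_i=y+\sqrt M(\omega_i-\bar\omega)$. Start from $\gamma$. For $j=1,\dots,M$, run $n$ pCN steps with angle $h$ and target
\[
\nu_{\theta,j}(\dd z)\propto\exp\Big(-\frac1{2M}\sum_{i\le j}|y_i-AS_\theta(z)|^2\Big)\gamma(\dd z).
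\]
Let $\hat z$ be the final state. The last target is the learned source posterior of \cite{Luu}.

\begin{theorem}[End-to-end guarantee]\label{thm:learned}
Let $\pi_0$ be log-concave with $\E|X-\bar x|^2\le R^2$, and let $y$ follow \eqref{eq:model}. For $\varepsilon\in(0,1)$, put $\Lambda=(1+m+R\|A\|_\op)/\varepsilon$. There are $M,n,h^{-1}\le\Lambda^C$, depending only on $\Lambda$, such that $\|A\|_\op^2\,\mathcal E\le\Lambda^{-C}$ implies
\[
\E_y\TV\big(\operatorname{Law}(\hat z\mid y),\nu^y\big)\le\varepsilon .
\]
Consequently, $S_\theta(\hat z)$ can be coupled with an exact draw $X^*\sim\pi^y$ so that $|S_\theta(\hat z)-X^*|\le\sqrt{\mathcal E/\varepsilon}$ with probability at least $1-2\varepsilon$ over $y$ and the coupling.
\end{theorem}

See Appendix~\ref{app:learned} for the proof. Under its regularity assumptions, \cite[Theorem 3.7]{Luu} gives
\[
\mathcal E^{1/2}\le A_K(2L_G\delta)^{1/4}+B_uB_K(\delta/\lambda)^{1/2}
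\]
for a $K$-step iMF map with joint risk $\delta\le L_G/2$ and auxiliary weight $\lambda$. When $1/\lambda$ and the network constants $A_K,B_K,B_u,L_G$ are polynomially bounded, an inverse-polynomial risk therefore yields a polynomial-time sampler. By comparison, if $A$ has rank $m$, then \cite[Theorem 3.9]{Luu} requires $\|A\|_\op\mathcal E^{1/2}\le CZ_y$, and $\E Z_y\le2^{-m/2}$.

\section{Examples}

\paragraph{Non-Gaussian priors in function space.}
Take independent uniform or Laplace coefficients whose variances have sum at most $R^2$. Then $S$ acts coordinatewise by inverse distribution functions, so source-space pCN is a whitened pCN algorithm in the sense of \cite{CDPS}. For linear observations with Gaussian noise, Corollary~\ref{cor:convex} gives a cost that is polynomial in the inverse noise level and uniform in the number of coefficients. The corollary also covers log-concave priors with convex constraints, such as positivity or monotonicity.

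\paragraph{Other generators.}
Theorem~\ref{thm:main} does not follow from the exactness and Lipschitz continuity of the map.

\begin{proposition}\label{prop:gan}
Let $r\ge3$, let $\pi_0$ be the law of $(|Z_1|,0)$ in $\R^2$, and let $\Phi(x)=(x_1-4r)^2/2$. There is a $4r^2$-Lipschitz map $\widetilde S$ with $\widetilde S_\#\gamma=\pi_0$ such that SPT+pCN with $\widetilde S$, started from independent standard Gaussians, satisfies
\[
\TV(\widetilde S_\#\nu_n,\pi^y)\ge0.99-(n+1)Ne^{-r^2/2}
\]
for every ladder and every choice of angles.
\end{proposition}

The proof is in Appendix~\ref{app:gan}. With the flow-matching map, Corollary~\ref{cor:convex} applies to the same problem with $\Gamma=4r$.

\section{Conclusion}

Pulling a posterior back through the flow-matching map preserves its connectivity at the resolution of the likelihood. For log-concave priors, this makes source-space MCMC polynomially equivalent to, or faster than, an ideal data-space diffusion, with no cost for dimension or prior stiffness. Our exponents are far too large to guide tuning. For priors with well-separated modes, Corollary~\ref{cor:geometry} still applies, but $S$ can have an exponentially large Lipschitz constant. We do not prove polynomial mixing in that case.

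\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

We have $b(\tau,\zeta)=\E[Xe^{-|\zeta-\tau X|^2/2}]/\E[e^{-|\zeta-\tau X|^2/2}]$ and $\partial_\zeta b=\tau\Sigma$, where $\Sigma(\tau,\zeta)$ is the conditional covariance of $X$. Both are continuous on $[0,\infty)\times\R^d$ by dominated convergence. Two applications of Jensen's inequality give
\[
e^{|\zeta-\tau b|^2/2}\le\E\big[e^{|\zeta-\tau X|^2/2}\mid Z+\tau X=\zeta\big]=\frac1{\E e^{-|\zeta-\tau X|^2/2}}\le e^{\E|\zeta-\tau X|^2/2}.
\]
Thus $b$ has linear growth for $\tau$ in compact subsets of $(0,\infty)$, and the local solutions of \eqref{eq:ode} extend to all $\tau$.

Since $\partial_\zeta b\succeq0$, the distance between two solutions is nondecreasing in $\tau$. Every solution therefore extends back to $\tau=0$, and $\zeta_\tau$ is a $C^1$ diffeomorphism with a $1$-Lipschitz inverse. The laws of $Z+\tau X$ solve the continuity equation for $b$, so $\zeta_\tau(Z)$ has the law of $Z+\tau X$. Rescaling gives the first assertions and \eqref{eq:ve}. By \eqref{eq:ve}, $\E\int_0^1|\partial_\sigma S^\sigma(Z)|\,\dd\sigma\le\sqrt d$. Hence $S$ exists a.e., and $S_\#\gamma=\pi_0$.

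Now let $\pi_0$ be log-concave. By (F3), $\Sigma\preceq\tau^{-2}I$. The equation $\partial_\tau D\zeta_\tau=\tau\Sigma D\zeta_\tau$ then shows that $\|D\zeta_\tau\|_\op/\tau$ is nonincreasing. For $u\ge\sigma$, Gr\"onwall's inequality gives
\[
\|DS^\sigma\|_\op\le\|DS^u\|_\op\le u\,e^{H_u/(2u^2)},\qquad H_u=\int_0^{1/u}\operatorname{tr}\Sigma(\tau,\zeta_\tau)\,2u^2\tau\,\dd\tau .
\]
Put $\lambda=\max\{\sigma,\|X-\bar x\|_{2p}\}$. The weight $2u^2\tau\,\dd\tau$ has mass one, so conditional Jensen gives $\|H_u\|_p\le\lambda^2$. For $u\ge\lambda$ we obtain
\[
\gamma(\|DS^\sigma\|_\op>2u)\le\gamma(H_u>u^2)\le(\lambda/u)^{2p}.
\]
Integrating this tail bounds the $L^p$ norm by $4\lambda$. Now \eqref{eq:jac} follows from (F2). \qed

\subsection{Proofs of Theorem~\ref{thm:compare} and Corollary~\ref{cor:geometry}}\label{app:compare}

The logarithm of the density ratio is $f_\sigma\circ S^\sigma-f\circ S$. Suppose first that $\pi_0$ is log-concave, so that $f$ is $L$-Lipschitz. For $0<r\le\sigma$, let $\rho'_r$ be the density of $\pi^f*\N(0,r^2I)$. Then $f_r=\log\rho_r-\log\rho_r'-\log Z_f$.

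\medskip\noindent\underline{Derivative bounds:}
Fix $w$. Let $\mu$ be the law of $X$ given $X+rZ=w$, and let $\mu'\propto e^{-f}\mu$. Denote their means by $v,v'$ and their covariances by $\Sigma,\Sigma'$. Differentiating under the integral gives
\[
\nabla f_r(w)=r^{-2}(v-v'),\qquad\nabla^2f_r(w)=r^{-4}(\Sigma-\Sigma').
\]
The measure $\mu$ is $r^{-2}$-strongly log-concave on its affine hull. By (F3), $\Sigma\preceq r^2I$ and $W_2(\mu,\mu')\le r^2L$. In particular, $|v-v'|\le r^2L$.

Center the two variables of an optimal coupling, and write them as $B$ and $B+D$. Then $\E|D|^2\le r^4L^2$ and
\[
\Sigma'-\Sigma=\E BD^\top+\E DB^\top+\E DD^\top .
\]
For a matrix $H$ with $\|H\|_F=1$, we have $|\E B^\top HD|\le\operatorname{tr}(H^\top\Sigma H)^{1/2}\,r^2L\le r^3L$. Hence $\|\Sigma'-\Sigma\|_F\le2r^3L+r^4L^2$. Since $rL\le1$, at every point
\begin{equation}\label{eq:derivs}
|\nabla f_r|\le L,\qquad\|\nabla^2f_r\|_F\le3L/r .
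\end{equation}

\medskip\noindent\underline{Evolution along the flow:}
Both densities satisfy $\partial_r\log\rho=r(\Delta\log\rho+|\nabla\log\rho|^2)$. Subtracting the two equations gives
\[
\partial_rf_r=r\big(\Delta f_r+(\nabla\log\rho_r+\nabla\log\rho'_r)\cdot\nabla f_r\big).
\]
By \eqref{eq:ve}, the term with $\nabla\log\rho_r$ cancels along trajectories:
\begin{equation}\label{eq:Y}
Y_r:=\partial_r(f_r\circ S^r)=r\big(\Delta f_r+\nabla\log\rho'_r\cdot\nabla f_r\big)\circ S^r .
\end{equation}

\medskip\noindent\underline{An exponential moment:}
For fixed $x$, put $V_x(z)=\nabla f_r(x+rz)/(6L)$. Let $V$ be $V_x$ or $-V_x$. By \eqref{eq:derivs}, $|V|\le1/6$, and $DV$ is symmetric with $\|DV\|_F\le1/2$. Thus $z\mapsto z+V(z)$ is a diffeomorphism. We change variables and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$:
\[
1=\E\big[\det(I+DV)\,e^{-Z\cdot V-|V|^2/2}\big]\ge e^{-1/4-1/72}\,\E e^{\operatorname{div}V-Z\cdot V}.
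\]
Adding the bounds for the two signs gives $\E\exp|\operatorname{div}V_x(Z)-Z\cdot V_x(Z)|\le3$.

Let $X'\sim\pi^f$ be independent of $Z$, and put $W=X'+rZ$. Since $r\nabla\log\rho'_r(W)=-\E[Z\mid W]$, equation \eqref{eq:Y} says that
\[
\frac{Y_r(z)}{6L}=\E\big[\operatorname{div}V_{X'}(Z)-Z\cdot V_{X'}(Z)\,\big|\,W=S^r(z)\big].
\]
Under $\nu^f_r$, the point $S^r(z)$ has the law of $W$. Conditional Jensen therefore yields
\begin{equation}\label{eq:expY}
\int e^{|Y_r|/(6L)}\,\dd\nu^f_r\le3 .
\end{equation}

\medskip\noindent\underline{Integration over noise levels:}
The measure in \eqref{eq:expY} depends on $r$, so we stop each trajectory before its weight changes much. Fix $s\in(0,\sigma)$. Let $I(z)$ be the interval of $r\in[s,\sigma]$ for which $\int_s^r|Y_u(z)|\,\dd u\le\delta$. If $r\in I(z)$, then $(\dd\nu_s^f/\dd\nu_r^f)(z)\le e$. Jensen's inequality and \eqref{eq:expY} give
\[
\int\exp\Big(\frac1{6L\sigma}\int_{I}|Y_r|\,\dd r\Big)\dd\nu^f_s
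\le\frac1\sigma\int_0^\sigma\!\!\int\exp\Big(\frac{\mathbf 1_{\{r\in I\}}|Y_r|}{6L}\Big)\dd\nu^f_s\,\dd r\le1+3e<10 .
\]
On the set $\Omega_s=\{|f_\sigma\circ S^\sigma-f_s\circ S^s|>\delta\}$ we have $\int_I|Y_r|\,\dd r=\delta$. Thus $\nu^f_s(\Omega_s)\le10e^{-\delta/(6L\sigma)}$. The same argument, started at $\sigma$ and run downward, gives this bound for $\nu^f_\sigma(\Omega_s)$.

The function $e^{-f}$ is $L$-Lipschitz, so $\int|e^{-f_s}-e^{-f}|\,\rho_s\le Ls\sqrt d$. Also $S^s\to S$ a.e. Hence $f_s\circ S^s\to f\circ S$ a.e.\ along some sequence $s\downarrow0$. Fatou's lemma proves the theorem for log-concave priors.

\medskip\noindent\underline{General priors:}
Now $f$ satisfies (b), and
\[
|f_\sigma\circ S^\sigma-f\circ S|\le D_1+D_2,\qquad D_1=|f_\sigma-f|\circ S^\sigma,\quad D_2=|A(S^\sigma-S)| .
\]
The definition of $f_\sigma$ and Jensen's inequality give
\[
e^{|f_\sigma(w)-f(w)|}\le\E[e^{\sigma|AZ|}\mid X+\sigma Z=w].
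\]
Raising this to the power $1/(3L\sigma)\ge1$ shows that $\E e^{D_1/(3L\sigma)}\le\E e^{|AZ|/(3L)}$. By \eqref{eq:ve},
\[
D_2\le\int_0^\sigma\E\big[\,|AZ|\mid X+rZ=S^r\big]\dd r,
\]
so Jensen's inequality gives the same bound for $D_2$. Gaussian concentration gives $\E e^{|AZ|/(3L)}\le e^{1/3+1/18}<2$. By the Cauchy--Schwarz and Markov inequalities,
\[
\gamma(D_1+D_2>\delta)\le2e^{-\delta/(6L\sigma)}.
\]
Both $\nu^f$ and $\nu^f_\sigma$ are at most $\gamma/Z_f$, which completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:geometry}]
Apply the theorem with $f=\Phi$, $\delta=1$ and $\sigma^{-1}=6L\log(20\kappa_\Phi/\eta)$. By (F1), Lemma~\ref{lem:flow} and \eqref{eq:surrogate}, $\nu^\Phi_\sigma$ is a mixture of $k$ measures with Poincar\'e constants at most $1+P/\sigma^2$. Let $u$ equal $\dd\nu^y/\dd\nu^\Phi_\sigma$ where this ratio lies in $[e^{-1},e]$, and let $u=1$ elsewhere. The densities of $u\nu^\Phi_\sigma$ and $\nu^y$ differ by at most $\eta$ in $L^1$. After normalization, the total variation distance is at most $\eta$. By (F1), reweighting by $u$ multiplies the constant of each component by at most $e^2$.
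\end{proof}

\subsection{A weak Poincar\'e inequality for the sampler}\label{app:wpi}

In this subsection and the next, $\gamma$, $Z$, $Z'$ and $\mathsf Q$ refer to $(\R^d)^N$, and $S^\sigma$ acts on each replica. Put
\[
a_j=e^{-\beta_j\Phi\circ S},\qquad a(z)=\prod_ja_j(z_j),\qquad\bm\nu=\Z^{-1}a\gamma .
\]
Let $\mathsf P_0$ be the product of the local kernels, and let $\mathsf P_1,\dots,\mathsf P_J$ be the lazy swaps. These are positive self-adjoint contractions on $L^2(\bm\nu)$. Denote their Dirichlet forms by $\D_0,\dots,\D_J$. We prove a weak Poincar\'e inequality in the sense of \cite{RW}.

\begin{proposition}\label{prop:wpi}
Let Assumptions~\ref{assm:model} and~\ref{assm:T} hold. For any $U\ge2$, put $h=c/(N\Gamma U^2)$ and $K=C(1+T)N^4\Gamma^2U^7$. Every measurable $g$ with values in $[0,1]$ satisfies
\[
\Var_{\bm\nu}g\le K\Big(\sum_{j=0}^J\D_j(g)+\frac{Ne^{-U}}{\Z}\Big).
\]
\end{proposition}

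\noindent\underline{Comparing the weights:}
Define
\[
\tilde a(z)=\prod_j\exp\big(-(\beta_j\Phi)_\sigma(S^\sigma(z_j))\big),\qquad a^{\min}=\prod_j\min\{a_j(Z_j),a_j(Z'_j)\},
\]
where $\sigma=1/(12NU\bar L)$ and $\bar L=3L\sqrt U$. We claim that any two variables $B,B'$ among $a(Z)$, $\tilde a(Z)$ and $a^{\min}$ satisfy
\begin{equation}\label{eq:weights}
\E(B-e^3B')_+\le\omega:=CNe^{-U}.
\end{equation}

Fix $j$ and let $f=\min\{\beta_j\Phi,U\}$. The function $v\mapsto\min\{\beta_j(v^2-1),U\}$ is $3\sqrt U$-Lipschitz on $[1,\infty)$, so $f$ is $\bar L$-regular. Also $\gamma\le e^UZ_f\nu^f$ on replica $j$, and $Z_f\kappa_f\le1$. Theorem~\ref{thm:compare} with $\delta=1/N$ gives
\begin{equation}\label{eq:close}
\mathbb P\big(|f_\sigma(S^\sigma(Z_j))-f(S(Z_j))|>1/N\big)\le20e^{-U}.
\end{equation}
The same bound holds for $Z_j'$.

Next we use the rotation argument of Maurey and Pisier \cite{Pisier}. Along the path $Z_j\cos t+\xi\sin t$, the position and the velocity are independent standard Gaussians. For locally Lipschitz $H$, Minkowski's inequality therefore gives
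\[
\|H(Z_j')-H(Z_j)\|_U\le h\sqrt U\,\|\nabla H(Z_j)\|_U .
\]
If $\pi_0$ is log-concave, take $H=f_\sigma\circ S^\sigma$. By \eqref{eq:jac} and \eqref{eq:derivs},
\[
\|\nabla H\|_U\le C\bar L(\sigma+UR)\le C\Gamma U^{3/2}.
\]
Otherwise take $H=f\circ S$, which is $\bar LR$-Lipschitz and obeys the same bound. For small $c$, the increment of $H$ has $L^U$ norm at most $1/(eN)$. It therefore exceeds $1/N$ in absolute value with probability at most $e^{-U}$.

Combine this with \eqref{eq:close} and take a union bound over $j$. Outside an event of probability $41Ne^{-U}$, for each $j$ the numbers
\[
f(S(Z_j)),\qquad f(S(Z_j')),\qquad f_\sigma(S^\sigma(Z_j))
\]
are within $3/N$ of one another. The three products formed with the truncated potentials are then within a factor $e^3$ of one another. Each factor lies in $[0,1]$, and truncation changes it by at most $e^{-U}$. Hence truncation changes each product by at most $Ne^{-U}$. This proves \eqref{eq:weights}.

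\medskip\noindent\underline{Smoothing the test function:}
Let $G=\mathsf Qg$ and $q(z)=\int(g(z')-g(z))^2\,\mathsf Q(z,\dd z')$. Differentiating the Gaussian kernel gives
\[
\nabla G(z)=\cot h\;\E\big[\xi\,(g(z\cos h+\xi\sin h)-g(z))\big].
\]
By Cauchy--Schwarz, applied in a single direction for the gradient,
\begin{equation}\label{eq:smooth}
|G-g|^2\le q,\qquad|\nabla G|^2\le q/h^2 .
\end{equation}
Restricting $\D_0$ to transitions in which all replicas accept shows that
\[
\E\big[a^{\min}(g(Z)-g(Z'))^2\big]\le2\Z\D_0(g).
\]
Thus \eqref{eq:weights} implies
\begin{equation}\label{eq:I}
\mathcal I:=\int q\,\tilde a\,\dd\gamma\le2e^3\Z\D_0(g)+\omega .
\end{equation}

\medskip\noindent\underline{Passing to data space:}
Put $\widetilde G=G\circ(S^\sigma)^{-1}$ and $F(\bm x)=\E\widetilde G(\bm x+\sigma Z)$. The function $F$ is smooth and bounded, with bounded gradient. Let $\bm X\sim\Pi$ be independent of $Z$, and put $W=\bm X+\sigma Z$. By \eqref{eq:surrogate}, $(S^\sigma)^{-1}(W)$ has law $\Z^{-1}\tilde a\gamma$. Lemma~\ref{lem:flow} and \eqref{eq:smooth} give
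\begin{equation}\label{eq:grad}
\int|\nabla F|^2\dd\Pi\le\E|\nabla\widetilde G(W)|^2\le\frac{\mathcal I}{\Z\sigma^2h^2}.
\end{equation}
Conditioning on $\bm X$ and using the Gaussian Poincar\'e inequality, we also get
\begin{equation}\label{eq:var}
\Var\widetilde G(W)\le\Var_\Pi F+\frac{\mathcal I}{\Z h^2}.
\end{equation}

\medskip\noindent\underline{The swap terms:}
By Jensen's inequality and the exchangeability of the noise,
\[
(F(\bm x)-F(\bm x^j))^2\le\E\big(\widetilde G(\bm x+\sigma Z)-\widetilde G((\bm x+\sigma Z)^j)\big)^2 .
\]
Insert this into $\mathcal W_j(F)$, where $\bm x\sim\pi_0^{\otimes N}$, and condition on $\bm x+\sigma Z=S^\sigma(z)$. The conditional means of $\ell(\bm x)$ and $\ell(\bm x^j)$ are $\tilde a(z)$ and $\tilde a(z^j)$. Since the minimum is concave,
\[
\Z\,\mathcal W_j(F)\le\frac12\int\min\{\tilde a(z),\tilde a(z^j)\}\,(G(z)-G(z^j))^2\,\gamma(\dd z).
\]
By \eqref{eq:smooth}, the square is at most $3(g(z)-g(z^j))^2+3q(z)+3q(z^j)$. The lazy swap satisfies
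\[
4\Z\D_j(g)=\int\min\{a(z),a(z^j)\}(g(z)-g(z^j))^2\,\gamma(\dd z).
\]
Applying \eqref{eq:weights} at $z$ and at $z^j$, we conclude that
\begin{equation}\label{eq:swap}
\Z\,\mathcal W_j(F)\le6e^3\Z\D_j(g)+3\omega+3\mathcal I .
\end{equation}

\medskip\noindent\underline{Combining the bounds:}
Let $\bar g=\E\widetilde G(W)\in[0,1]$. By \eqref{eq:weights} and \eqref{eq:smooth},
\[
\Z\Var_{\bm\nu}g\le e^3\int(g-\bar g)^2\tilde a\,\dd\gamma+\omega\le2e^3\big(\mathcal I+\Z\Var\widetilde G(W)\big)+\omega .
\]
Use \eqref{eq:var}, then Assumption~\ref{assm:T} with \eqref{eq:grad} and \eqref{eq:swap}, and finally \eqref{eq:I}. This gives the stated inequality with constant
\[
C\big(h^{-2}+T(L\sigma h)^{-2}+TN\big).
\]
Since $(L\sigma)^{-2}\le CN^2U^3$ and $h^{-2}\le CN^2\Gamma^2U^4$, this constant is at most $K$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}}\label{app:main}

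\noindent\underline{Decay of the variance:}
A sweep acts on functions by applying $\mathsf P_0,\dots,\mathsf P_J$ in some order. Relabel them in that order. Put $g_0=g$, $g_{i+1}=\mathsf P_ig_i$ and $d_i=\|g_i\|^2-\|g_{i+1}\|^2$, with norms in $L^2(\bm\nu)$. Since $0\preceq\mathsf P_i\preceq I$,
\[
\|g_{i+1}-g_i\|^2\le\D_i(g_i)\le d_i .
\]
It follows that
\[
\D_i(g)^{1/2}\le\D_i(g_i)^{1/2}+\|g-g_i\|\le\sum_{l\le i}d_l^{1/2}.
\]
Hence $\sum_i\D_i(g)\le N^2\sum_id_i$, and $\sum_id_i$ is the decrease in variance over the sweep.

Let $g$ take values in $[0,1]$, and let $g^{(n)}$ be its image under $n$ sweeps. Put $\eta=KNe^{-U}/\Z$. By Proposition~\ref{prop:wpi}, the variances $v$ and $v'$ before and after a sweep satisfy
\[
v'-\eta\le\Big(1-\frac1{N^2K}\Big)(v-\eta).
\]
For $n\ge N^2KU$, we obtain
\begin{equation}\label{eq:decay}
\Var_{\bm\nu}g^{(n)}\le e^{-U}(1+KN/\Z).
\end{equation}

\medskip\noindent\underline{The cold start:}
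We have $\|X-\bar x\|_p\le CpR$, by (F2) for log-concave priors and by Gaussian concentration when $S$ is $R$-Lipschitz. Thus $\|\sqrt{\Phi(X)}\|_p\le Cp\Gamma$. Taking $p=\log(4N/\varepsilon)$ gives
\[
\pi_0(\Phi>B)\le\frac{\varepsilon}{2N},\qquad B=C\Gamma^2\log^2(4N/\varepsilon).
\]
Outside a set of $\gamma$-measure at most $\varepsilon/2$, we therefore have $a\ge e^{-NB}$, and so $\gamma\le e^{NB}\bm\nu$ there. Also $\Z\ge e^{-NB}/2$. By \eqref{eq:decay},
\[
\Big|\int g^{(n)}\dd\gamma-\int g\,\dd\bm\nu\Big|\le\frac\varepsilon2+e^{NB}\big(3KNe^{NB-U}\big)^{1/2}.
\]
The right side is at most $\varepsilon$ if $U\ge3NB+\log(12KN/\varepsilon^2)$. The stated choice of $U$ satisfies this condition when its constant is large, because $K\le C(1+T)U^{12}$. Taking $g$ to be an indicator depending on the coldest replica proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
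Each tempered posterior $\pi_\beta\propto e^{-\beta\Phi}\pi_0$ is log-concave. By Jensen's inequality, its density relative to $\pi_0$ is at most
\[
1/Z_y\le e^{\E\Phi(X)}\le e^{C\Gamma^2}.
\]
With $p=\Gamma^2$, H\"older's inequality and (F2) give
\[
\int|x-\bar x|^2\dd\pi_\beta\le Z_y^{-1/p}\,\|X-\bar x\|_{2p}^2\le C\Gamma^4R^2 .
\]
Hence $\CP(\pi_\beta)\le C\Gamma^4R^2$ by (F2). Remark~\ref{rmk:T} gives $T=C\Gamma^6$. Apply Theorem~\ref{thm:main} with $J=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learned}}\label{app:learned}

Write $L=\|A\|_\op$ and $X=S(z^*)$ with $z^*\sim\gamma$. A covariance computation shows that $y_i=AX+\sqrt M\xi_i$, where the $\xi_i$ are independent standard Gaussians, independent of $z^*$. Let $\nu_j$ be the law of $z^*$ given $y_1,\dots,y_j$. It has the same form as $\nu_{\theta,j}$ with $S$ in place of $S_\theta$. In particular, $\nu_0=\gamma$ and $\nu_M=\nu^y$.

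\medskip\noindent\underline{Model error:}
Let $t_j=\TV(\nu_j,\nu_{\theta,j})$. Compare the joint laws of $(z^*,y_1,\dots,y_j)$ generated with $S$ and with $S_\theta$. Their Kullback--Leibler divergence is at most $L^2\mathcal E/2$. By Pinsker's inequality, their total variation distance is at most $L\sqrt{\mathcal E}/2$. The expected distance between conditional laws is at most twice the distance between joint laws. Hence
\begin{equation}\label{eq:tj}
\E t_j\le L\sqrt{\mathcal E}.
\end{equation}

\medskip\noindent\underline{Overlap of successive targets:}
Let $k_j$ be the mass of $(\nu_{j-1}-e\nu_j)_+$, and let $p_z$ be the density of $\N(AS(z),MI)$. Given the earlier observations, $y_j$ has density $\bar p=\int p_{z'}\,\nu_{j-1}(\dd z')$, and $\dd\nu_j/\dd\nu_{j-1}=p_z(y_j)/\bar p(y_j)$. By convexity,
\[
\E k_j=\E\iint(\bar p-ep_z)_+\,\dd y_j\,\nu_{j-1}(\dd z)\le\E\int(p_{z'}-ep_z)_+\,\dd y_j ,
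\]
where $z,z'$ are conditionally independent draws from $\nu_{j-1}$. Put $u=|A(S(z)-S(z'))|/\sqrt M$. The last integral is at most $\mathbb P(uG+u^2/2>1)\le Cu^4$, where $G\sim\N(0,1)$. Both $z$ and $z'$ have marginal law $\gamma$, so (F2) gives
\begin{equation}\label{eq:kj}
\sum_{j=1}^M\E k_j\le C(LR)^4/M\le\varepsilon/4\qquad\text{for }M=\lceil C\Lambda^4\rceil .
\end{equation}

\medskip\noindent\underline{Mixing at one stage:}
Up to an additive constant, $\nu_j$ has the convex potential $\Phi_j(x)=\frac{j}{2M}|\bar y_j-Ax|^2$, where $\bar y_j$ is the average of $y_1,\dots,y_j$. The function $\sqrt{1+\Phi_j}$ is $L$-Lipschitz, and $\E\Phi_j(\bar x)\le(L^2R^2+m)/2$.

Take $\Gamma=CM\Lambda^2$. By Markov's inequality, all $\Phi_j$ satisfy Assumption~\ref{assm:model} with this $\Gamma$ on an event of probability at least $1-\varepsilon/4$. We work on that event. By Corollary~\ref{cor:convex} and its proof, Proposition~\ref{prop:wpi} applies with $N=1$, $T=C\Gamma^6$ and $\Z\ge e^{-C\Gamma^2}$. Choose $U$ to be a large multiple of $\Gamma^2$. Then, for all $g$ with values in $[0,1]$,
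\[
\Var_{\nu_j}g\le K\D_{\nu_j}(g)+e^{-\Gamma^2},\qquad 1\le K,\ h^{-1}\le\Lambda^C .
\]
Replacing $\nu_j$ by $\nu_{\theta,j}$ changes the variance by at most $t_j$. By \eqref{eq:dirichlet}, it changes the Dirichlet form by at most $2t_j$.

Let $\mathsf P$ be the pCN kernel for $\nu_{\theta,j}$. Positivity gives
\[
\D_{\nu_{\theta,j}}(\mathsf P^ng)\le\sup_{0\le s\le1}s^{2n}(1-s)\le1/n .
\]
Therefore
\[
\Var_{\nu_{\theta,j}}(\mathsf P^ng)\le v_j:=K/n+3Kt_j+e^{-\Gamma^2}.
\]
The measure $\nu_{j-1}$ is at most $e\nu_{\theta,j}$ plus a measure of mass at most $k_j+et_j$. Hence
\[
\TV(\nu_{j-1}\mathsf P^n,\nu_j)\le k_j+(1+e)t_j+e\sqrt{v_j}.
\]

\medskip\noindent\underline{Summing the errors:}
Markov kernels contract total variation, so the errors of the $M$ stages add. By \eqref{eq:tj} and \eqref{eq:kj}, the expected final error is at most
\[
\frac\varepsilon2+4ML\sqrt{\mathcal E}+3M\big(K/n+3KL\sqrt{\mathcal E}+e^{-\Gamma^2}\big)^{1/2}.
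\]
This is at most $\varepsilon$ if $n=\lceil\Lambda^C\rceil$ and $L^2\mathcal E\le\Lambda^{-C}$ with $C$ large. Averaging over the auxiliary variables $\omega_i$ cannot increase total variation.

Finally, couple $\hat z$ maximally with a draw $\tilde z\sim\nu^y$, and put $X^*=S(\tilde z)$. The marginal law of $\tilde z$ is $\gamma$. By Markov's inequality, $|S_\theta(\tilde z)-S(\tilde z)|>\sqrt{\mathcal E/\varepsilon}$ has probability at most $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:gan}}\label{app:gan}

\noindent\underline{The generator:}
Let $\phi$ be the standard normal density and $\bar\phi(x)=\int_x^\infty\phi$. The distribution function of $|Z_1|$ is $F=1-2\bar\phi$ on $[0,\infty)$. Put $p=2\bar\phi(r)$, so that $\phi(r)/r\le p\le2\phi(r)/r$. Define
\[
F_2(x)=\begin{cases}1-p(2-x/r),&0\le x\le r,\\F(x),&x\ge r,\end{cases}
\qquad F_1=F/F_2 .
\]
On $(0,r)$ we have $F_1\le2$, and hence
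\[
F_1'=(2\phi-F_1p/r)/F_2\ge\phi .
\]
Thus $F_1$ is the distribution function of a law on $[0,r]$. The law with distribution function $F_2$ has an atom of mass $1-2p$ at $0$. Let $s_i$ be the nondecreasing map from $\N(0,1)$ to the law with distribution function $F_i$, and set
\[
\widetilde S(z)=\big(\max\{s_1(z_1),s_2(z_2)\},\,0\big).
\]
Since $F_1F_2=F$, this map pushes $\gamma$ to $\pi_0$.

Both $s_i$ are continuous. Away from the flat part of $s_2$, the slope of $s_i$ at the preimage of $x$ is $I(1-F_i(x))/F_i'(x)$, where $I=\phi\circ\bar\phi^{-1}$. The function $I$ is concave, vanishes at $0$, and increases on $[0,1/2]$. Therefore $I(u)\le\lambda\phi(x)$ whenever $x\ge0$, $\lambda\ge1$ and $u\le\lambda\bar\phi(x)$.

Since $1-F_1\le2\bar\phi$, the slope of $s_1$ is at most $2$. The slope of $s_2$ is at most $4r\phi(r)/p\le4r^2$ for $0<x<r$, and at most $1$ for $x>r$. Hence $\widetilde S$ is $4r^2$-Lipschitz.

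\medskip\noindent\underline{The lower bound:}
Run a second chain with the same randomness and with the map $z\mapsto(s_1(z_1),0)$. Its acceptance and swap decisions ignore the second coordinates. Conditionally on those decisions, the second coordinate of every initial state and every proposal is standard normal.

There are $(n+1)N$ such points in $n$ sweeps. The two chains agree unless $s_2$ is positive at one of them. This has probability at most
\[
2p(n+1)N\le(n+1)Ne^{-r^2/2}.
\]
Otherwise the first coordinate of the output is at most $r$. Under $\pi^y$, that coordinate is $\N(2r,1/2)$ conditioned to be nonnegative, so it exceeds $r$ with probability at least $0.99$. \qed

\end{document}
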